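# Three Grades or Four: The Search Power of Transfer Q\* Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer Q\* scores each of $k$ candidate tokens with one rollout of a baseline model, commits a token, and discards the rollouts. A response of length $T$ therefore costs $kT$ rollouts. We ask how many independent samples they are worth, and how rare an optimal response they can find. The answer depends on the number of distinct reward values, which we call grades. With three grades, greedy decoding never finds the optimum more often than best-of-$N$ sampling with $N=e^{2H_{k-1}}\approx3.17k^2$, whatever the length, and this value is exact. At every temperature, the rarest optimum found with probability one half has baseline probability $\Theta(k^{-2})$. With four grades, no finite $N$ suffices, even for $k=2$. For large $k$, the decoder can then find an optimum of probability $\exp(-k^{\Omega(1)})$ with probability tending to one. A KL bound that is independent of length and temperature shows that $\exp(-k^{\Theta(1)})$ is the correct scale for every fixed number of grades from four on.

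## 1 Introduction

Decoding-time alignment steers a frozen language model toward high reward. Controlled decoding [2] uses a learned value function for this purpose. Transfer Q\*, due to Chakraborty et al. [1], obtains values by completing the response with an aligned baseline model. Its theory treats these values as exact expectations, while its algorithm uses a single completion for each of $k$ candidate tokens. With the reported settings, $k=10$ and up to 2048 tokens, one response can consume 20,480 completions.

**An unknown exchange rate.** Best-of-$N$ sampling serves as the oracle in [1, Figure 1], but the theory there does not relate $N$ to $k$ and $T$. Choosing $N=kT$ matches the number of completions. Choosing $N=k$ reflects the fact that only $k$ are ever compared. Repeated selection might also compound and beat both. This leads to our question:

> *How many independent samples is one run of the decoder worth, and how rare a response can it find?*

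There is a natural guess. If the reward takes $L$ values, each of the $L-1$ improvements can gain a factor of order $k$, as in multilevel splitting [12]. This suggests $k^{L-1}$. We show that the guess is right for $L=3$ and fails by a superpolynomial factor for $L=4$.

**Our approach** tracks the conditional law of the final reward as the prefix grows. Two grades keep the likelihood ratio between decoder and baseline bounded. Three grades can drive it up repeatedly, and a fourth converts the accumulated ratio into success probability.

The **contributions** are the following.

- **An exact exchange rate for three grades.** We find the least $N$ for which best-of-$N$ always matches greedy decoding, and prove a quadratic limit at every temperature (Theorem 1).
- **A jump at four grades.** The exchange rate becomes infinite, and $k^2$ rollouts can find an optimum of probability $\exp(-k^{\Omega(1)})$ (Theorem 2).
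- **A matching limit.** For a fixed number of grades, the divergence from the baseline is at most polynomial in $k$, at every length and temperature (Theorem 3).

Appendix A discusses related work.

## 2 Problem Formulation: Decoding with One Rollout per Candidate

### 2.1 Token-level Model

Fix a prompt. Responses are strings of length $T$ over a finite vocabulary, with shorter ones padded. For a law $A$ on responses, $A(s)$ is the probability of the prefix $s$ and $A_s$ is the next-token law there. The prefix of length $t$ is $s_t$. Logarithms are natural unless a base is shown.

An **$L$-grade instance** consists of a baseline $P$ and a reward with values in $\{r_1<\dots<r_L\}$. A response with reward $r_a$ has *grade* $a$. The optimal responses are those of grade $L$, and we write $p\in(0,1)$ for their total baseline probability. Lower grades may have probability zero. Every $P$ is an aligned baseline $\rho_{\rm BL}\propto\rho_{\rm sft}e^{r/\beta}$ in the sense of [1], for a suitable $\rho_{\rm sft}$.

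### 2.2 The Decoder and Its Search Power

**Decoding process.** Fix $k\ge2$ and a temperature $\alpha\ge0$. At each prefix $s$, the decoder takes three steps.

1. It draws $k$ independent completions of $s$ from $P$. Their first tokens are the candidates.
2. It selects a completion with probability proportional to $e^{r/\alpha}$. For $\alpha=0$, the greedy case, it selects uniformly among those of highest reward.
3. It appends the first token of that completion and discards everything else.

This is the direct-transfer case of [1, Algorithm 1] with sampled candidates. That pseudocode describes its candidates both as samples and as the top $k$ tokens, and it multiplies their weights by the baseline probability. Sampling already supplies this factor, so we do not apply it again. We do not treat deterministic top-$k$ lists.

**Two measures.** Let $D$ be the law of the output, and let $q$ be the probability that the output is optimal. Define the *worth* and the *reach* by
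$$
\mathsf N_L=\inf\{N>0:\ q\le1-(1-p)^N\text{ on every $L$-grade instance}\},
$$
$$
\mathsf R_L=\sup\{1/p:\ \text{$L$-grade instances with }q\ge\tfrac12\}.
$$
Both depend on $k$ and $\alpha$ only. The instances range over all lengths, vocabularies and reward values.

## 3 Proposed Analysis: Decoding as a Mixture of Grades

### 3.1 The One-Step Law

Let $\mu_a(s)$ be the baseline probability of grade $a$ given $s$, and put $F_a=\mu_1+\dots+\mu_a$. Let $P^a$ be $P$ conditioned on grade $a$. Let $f_a(s)/k$ be the probability that a completion of grade $a$ is selected against $k-1$ random competitors. The selected completion has grade $a$ with probability $\nu_a=\mu_af_a$.

Selection depends only on grades, so Bayes' rule gives
$$
D_s=\sum_a\nu_aP^a_s,\qquad 
\frac{D_s(z)}{P_s(z)}=\sum_af_a(s)\mu_a(sz)=1+\sum_af_a(s)\big(\mu_a(sz)-\mu_a(s)\big). \tag{1}
$$
A completion that no competitor beats is selected with probability at least $1/k$. Also, greedy selection returns the largest of $k$ grades. Hence
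$$
F_a^{k-1}\le f_a\le k,\qquad\text{and}\qquad \nu_a=F_a^k-F_{a-1}^k\ \text{ if }\alpha=0. \tag{2}
$$
In particular, $D$ and $P$ have the same support.

### 3.2 Separating the Top Grade

Let $P^-$ be $P$ conditioned on a grade below $L$, and let $D^-$ be the law of the decoder run on $P^-$. For $\alpha=0$, conditioning on whether some completion is optimal gives
$$
D_s=(1-b)D^-_s+bP^L_s,\qquad b=1-(1-\mu_L(s))^k. \tag{3}
$$
We use this identity in two directions. If $D^-/P^-$ is bounded, the lower grades can do little to expose the optimum. If $D^-$ is far from $P^-$, we can place the optimal responses along the paths of $D^-$. The two laws in (3) then coincide, and the decoder reaches the optimum without changing course.

### 3.3 Theoretical Results and Insights

Put $K=e^{H_{k-1}}$, where $H_{k-1}=\sum_{j=1}^{k-1}1/j$. Then $k<K<e^\gamma k$, where $\gamma$ is Euler's constant. The proofs are in Appendices B–E.

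**Theorem 1 (Three grades).** *Let $k\ge2$.*

*(1) For $\alpha=0$, we have $\mathsf N_3=K^2$.*

*(2) For every $\alpha\ge0$, we have $k^2/4\le\mathsf R_3\le1+100kK$.*

**Theorem 2 (Four grades).** *Let $\alpha\ge0$.*

*(1) For every $k\ge2$, there are $c_k>0$ and four-grade instances with arbitrarily small $p$ and $q\ge p^{1-c_k}$. Hence $\mathsf N_4=\infty$.*

*(2) There is an absolute constant $c_0>0$ such that, for all large $k$, some four-grade instance with four tokens and length at most $k$ has*
$$
p\le\exp(-k^{c_0}),\qquad q\ge1-k^{-c_0}.
$$
*Moreover, some three-grade instance has $\mathrm{KL}(D\|P)\ge k^{c_0}$.*

**Theorem 3 (Any number of grades).** *For $k,L\ge2$ and $\alpha\ge0$, every $L$-grade instance satisfies*
$$
\mathrm{KL}(D\|P)\le(8k)^{6L^2}.
$$
*Consequently, $\mathsf R_L=\exp(k^{\Theta(1)})$ for every fixed $L\ge4$.*

**Remark 1 (Coarse rewards).** Suppose responses are scored as malformed, wrong or correct. Best-of-287 is then correct at least as often as greedy decoding with $k=10$. This holds for every baseline and length, including runs that spend 20,480 rollouts.

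**Remark 2 (One rollout can beat exact values).** The idealized policy of [1] reweights $P_s(z)$ by $e^{V(sz)/\alpha}$, where $V(s)=\mathbb E_P[r\mid s]$. By Jensen's inequality, its normalizer is at least $e^{V(s)/\alpha}$. Its likelihood ratio to $P$ therefore telescopes to at most $e^{(r_L-r_1)/\alpha}$. For $\alpha>0$, the instance in Theorem 2(2) needs only $r_4-r_1=9\alpha\log k$. The idealized policy succeeds there with probability at most $k^9p\to0$, while the sampled decoder succeeds with probability tending to one.

**Remark 3 (KL efficiency).** For $0\le r\le r_{\max}$, Theorem 3 gives
$$
\mathrm{KL}(D\|\rho_{\rm sft})\le r_{\max}/\beta+(8k)^{6L^2}.
$$
The bound for the idealized policy in [1, Theorem 1] is $r_{\max}/\beta+Tr_{\max}/\alpha$. For the sampled decoder, Theorem 2(2) shows that any bound free of $T$ and $\alpha$ must grow polynomially in $k$ once there are three grades.

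## 4 Conclusions

Three reward grades limit the decoder's reach to order $k^2$, however many rollouts it spends. A fourth raises the reach to $\exp(k^{\Theta(1)})$, and any fixed number of further grades changes only the power of $k$. These are extremal statements and do not predict gains on a particular benchmark. Our constant $c_0$ is very small, and the correct power of $k$ remains open.

## References

[1] S. Chakraborty, S. S. Ghosal, M. Yin, D. Manocha, M. Wang, A. S. Bedi, F. Huang. Transfer Q\*: Principled decoding for LLM alignment. arXiv:2405.20495, 2024.

[2] S. Mudgal et al. Controlled decoding from language models. ICML, 2024.

[3] A. Beirami et al. Theoretical guarantees on the best-of-n alignment policy. ICML, 2025.

[4] J. P. Zhou et al. Q♯: Provably optimal distributional RL for LLM post-training. arXiv:2502.20548, 2025.

[5] D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

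[6] Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

[7] N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

[8] J. Bhandari et al. On turn-level best-of-N sampling for scaling LLM agents. arXiv:2611.06868, 2026.

[9] G. Tesauro, G. Galperin. On-line policy improvement using Monte-Carlo search. NIPS, 1996.

[10] T. Cazenave. Nested Monte-Carlo search. IJCAI, 2009.

[11] S. Mahloujifar, D. Diochnos, M. Mahmoody. Learning under p-tampering attacks. ALT, 2018.

[12] H. Kahn, T. E. Harris. Estimation of particle transmission by random sampling. NBS Applied Mathematics Series 12, 1951.

[13] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. 14, 1982.

[14] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

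[15] R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory Probab. Appl. 4, 1959.

[16] H. Alzer. On some inequalities for the incomplete gamma function. Math. Comp. 66, 1997.

# Appendix

## A Detailed Discussion of Related Work

**Alignment via decoding.** The closest work is [1], whose guarantees concern exact values. Zhou et al. [4] show that guidance by expected rewards can be suboptimal for the KL-regularized objective. The best-of-$k$ bound of Beirami et al. [3], applied at each token, gives $\mathrm{KL}(D\|P)\le T(\log k-1+1/k)$. Theorem 3 removes the dependence on $T$ for finitely many grades. The works [5, 6, 7] study how accurately guided samplers approximate a reward-tilted law, with costs polynomial in the horizon. Bhandari et al. [8] give a sufficient condition for turn-level selection to improve a policy. We know of no earlier result that locates a threshold in the number of reward values.

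**Rollout search.** Choosing actions by simulated completions is classical [9, 10], and random continuations are also used in online tampering attacks [11]. Gaining one factor per intermediate level is the idea of multilevel splitting [12]. It underlies the ladder examples in Appendix C.

**Tools.** We use exponential drift estimates in the style of Hajek [13], the standard logarithmic-loss bound for mixtures [14, Chapter 9], and a restart argument in the style of Khasminskii [15]. The large-$k$ limit of Lemma 2 is an inequality of Alzer [16] for the exponential integral. The two-grade estimates below are a base case, and we claim no novelty for them.

## B Auxiliary Estimates

### B.1 Two Grades

In a two-grade instance, $f_1$ and $f_2$ are functions of $v=\mu_2$. Put $g=f_2-f_1$. Then $f_1=1-vg$, and a token that moves $v$ to $w$ has likelihood ratio $1+g(v)(w-v)$ by (1). By (2),
$$
0<g(v)\le g_0(v):=\frac{1-(1-v)^{k-1}}v=\sum_{j=0}^{k-2}(1-v)^j,
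$$
with equality on the right when $\alpha=0$. Note that $\int_0^1g_0=\log K$.

**Lemma 1.** *For every $\alpha\ge0$ and $v,w\in[0,1]$,*
$$
1+g(v)(w-v)\le\exp\int_v^wg. \tag{4}
$$
*Every prefix of a two-grade instance satisfies $D(s)\le KP(s)$ and $\nu_1(s)D(s)\le P^1(s)$.*

*Proof.* We first show that $\phi(v)=1/g(v)-v=f_1/(f_2-f_1)$ is nonincreasing. For $\alpha=0$ this is clear from $\phi=1/\sum_{j=1}^{k-1}(1-v)^{-j}$.

For $\alpha>0$, let $\theta=e^{(r_2-r_1)/\alpha}$, $J\sim\mathrm{Bin}(k-1,v)$ and $S=k+(\theta-1)J$. Then
$$
\frac{f_2}{f_1}=\theta\,\frac{\mathbb E[1/(S+\theta-1)]}{\mathbb E[1/S]}.
$$
This is the mean of $\theta S/(S+\theta-1)$, an increasing function of $J$, under the law of $J$ reweighted by $1/S$. These laws have monotone likelihood ratio in $v$. So $f_2/f_1$ is nondecreasing and $\phi$ is nonincreasing.

The derivative in $w$ of $(1+g(v)(w-v))\exp(-\int_v^wg)$ has the sign of $\phi(w)-\phi(v)$. The function is therefore maximal at $w=v$, which proves (4).

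Multiply (4) along a prefix on which $\mu_2$ moves from $v_0$ to $v$. This gives $D(s)/P(s)\le\exp\int_{v_0}^vg\le K$. Taking $w=0$ in (4) gives $f_1(v)\le\exp(-\int_0^vg)$, so $f_1D(s)\le P(s)$. Finally, multiply by $\mu_1(s)\le P^1(s)/P(s)$. ∎

**Lemma 2.** *The function $W(v)=v\exp\int_v^1g_0$ increases from $0$ to $1$ on $[0,1]$, and $W(v)\le1-(1-v)^K$.*

*Proof.* We have $W'(v)=(1-v)^{k-1}\exp\int_v^1g_0\ge0$. Put $U(v)=1-(1-v)^K$. Then
$$
\log\frac{W'(v)}{U'(v)}=-(K-k)\log(1-v)-\int_0^vg_0 .
$$
This function is convex and vanishes at $0$, so once positive it stays positive. Thus $W-U$ first decreases and then increases. It vanishes at both endpoints. ∎

### B.2 A Mixture Bound

**Lemma 3.** *Let $A,B$ be laws on responses, let $c\ge0$, and put $Z(s)=cB(s)/A(s)$. If $0\le\lambda(s)\le Z(s)/(1+Z(s))$ whenever $A(s)>0$, then*
$$
\mathbb E_A\sum_{t<T}\mathrm{KL}\big(A_{s_t}\,\big\|\,(1-\lambda(s_t))A_{s_t}+\lambda(s_t)B_{s_t}\big)\le\log(1+c).
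$$

*Proof.* Each term is convex and nonnegative in $\lambda$ and vanishes at $0$, so it is nondecreasing. At $\lambda=Z/(1+Z)$, the mixture is the next-token law of $M=(A+cB)/(1+c)$. By the chain rule, the left side then equals $\mathrm{KL}(A\|M)\le\log(1+c)$. ∎

We also use the following consequence of data processing, valid for any event $E$:
$$
A(E)\log\frac1{B(E)}\le\mathrm{KL}(A\|B)+\log2. \tag{5}
$$

### B.3 Building Instances

Suppose we assign token probabilities and probability vectors $\mu(s)$ with $\mu(s)=\sum_zP_s(z)\mu(sz)$. Let a final token, drawn from the current $\mu(s)$, name the grade. By backward induction, $\mu(s)$ is then the conditional law of the grade.

It suffices to build our examples for $\alpha=0$, where only the order of the rewards matters. Indeed, space the rewards $\Delta$ apart. At temperature $\alpha>0$, each step selects a nonmaximal completion with probability at most $ke^{-\Delta/\alpha}$, and otherwise acts greedily. The two output laws are thus within total variation distance
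$$
kTe^{-\Delta/\alpha}. \tag{6}
$$
This tends to zero as $\Delta\to\infty$. If $T\le k$, the choice $\Delta=3\alpha\log k$ makes it at most $1/k$.

## C Proof of Theorem 1

### C.1 Upper Bound for Greedy Decoding

Let $A=D^-$, $B=P^3$, $c=Kp/(1-p)$ and $M=(A+cB)/(1+c)$. The instance $P^-$ has two grades, so $A(s)\le KP^-(s)$ by Lemma 1. Hence
$$
v(s):=\frac{cB(s)}{A(s)+cB(s)}\ \ge\ \frac{cB(s)}{KP^-(s)+cB(s)}=\mu_3(s). \tag{7}
$$

We claim that $W(v(s_t))$ is a supermartingale under $D$. The values $0$ and $1$ of $v$ are absorbing, so take $v=v(s)\in(0,1)$ and write $v'=v(sz)$. Bayes' rule gives
$$
B_s(z)=M_s(z)\frac{v'}v,\qquad A_s(z)=M_s(z)\frac{1-v'}{1-v},\qquad\mathbb E_{M_s}v'=v.
$$
By (7), the weight in (3) satisfies $b\le1-(1-v)^k$. Therefore
$$
D_s(z)=M_s(z)\big(1+h(v'-v)\big),\qquad h=\frac{b-v}{v(1-v)}\le g_0(v).
$$
Since $W$ is increasing, $\mathbb E_{M_s}[(v'-v)W(v')]\ge0$. Using this and then (4),
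$$
\mathbb E_{D_s}W(v')\le\mathbb E_{M_s}\big[(1+g_0(v)(v'-v))W(v')\big]\le\mathbb E_{M_s}[v']\exp\int_v^1g_0=W(v).
$$
This proves the claim.

Every optimal response has $v=1$. By Lemma 2 and Bernoulli's inequality $1+c\le(1-p)^{-K}$,
$$
q\le W\Big(\frac c{1+c}\Big)\le1-(1+c)^{-K}\le1-(1-p)^{K^2}.
$$

### C.2 Lower Bounds

A *ladder* has rungs $\eta=v_0<\dots<v_n=1$. At rung $i$, the token "go" has probability $v_i/v_{i+1}$, and otherwise the response stops. Stopping earns the lower grade, and passing all rungs earns the higher one. The higher grade has conditional probability $v_i$ at rung $i$. The greedy decoder therefore passes with probability
$$
\eta\prod_{i<n}\big(1+g_0(v_i)(v_{i+1}-v_i)\big),
$$
which tends to $W(\eta)$ as the mesh tends to zero.

Concatenate two ladders. Give grade 1 for stopping in the first, grade 2 for stopping in the second, and grade 3 for passing both. Within the first ladder, every completion of grade 2 or 3 begins with "go". So the decoder treats each ladder exactly as above.

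We obtain $p=\eta^2$ and $q\to W(\eta)^2$. Since $W(\eta)/\eta\to K$ as $\eta\to0$, it follows that $\mathsf N_3\ge K^2$. This completes statement (1).

For the reach, take $n=1$ and $\eta=1-e^{-2/k}$. Then $p\le4/k^2$ and $q=(1-e^{-2})^2>1/2$. By (6), $\mathsf R_3\ge k^2/4$ at every temperature.

### C.3 Upper Bound at Every Temperature

Let $\delta^2=kKp/(1-p)$. We show that $q\le5\delta$, which gives $\mathsf R_3\le1+100kK$. We may assume $\delta\le1/5$.

Put $A=D^-$ and $Z(s)=\delta^2P^3(s)/A(s)$. As in (7), Lemma 1 gives $k\mu_3\le Z$. Let $\tau$ be the first time that $Z>\delta$. Under $A$, the process $Z$ is a nonnegative supermartingale starting at $\delta^2$. The maximal inequality gives $A(\tau<\infty)\le\delta$.

**One step.** Fix a prefix before $\tau$, and mark quantities of the instance $P^-$ with a minus sign. A competitor's grade can be generated by drawing it from $\mu^-$ and upgrading it to 3 with probability $\mu_3$. Upgrades only hurt the other completions. So for $a=1,2$ we have $(1-\mu_3)^{k-1}f_a^-\le f_a\le f_a^-$. Since $\mu_a=(1-\mu_3)\mu_a^-$,
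$$
(1-\delta)\nu_a^-\le\nu_a\le\nu_a^-\quad(a=1,2),\qquad\nu_3\le k\mu_3\le Z.
$$
Define
$$
\varepsilon=\frac{\nu_1}{\nu_1^-}-\frac{\nu_2}{\nu_2^-},\qquad\xi(z)=\nu_1^-\Big(\frac{P_s^1(z)}{A_s(z)}-1\Big),
$$
and set both to zero if $\nu_1^-\nu_2^-=0$. Then $|\varepsilon|\le\delta$, $|\xi|\le1$ and $\mathbb E_{A_s}\xi=0$. Substituting $A_s=\nu_1^-P_s^1+\nu_2^-P_s^2$ verifies that
$$
D_s=\tfrac12\big[(1-2\nu_3)A_s+2\nu_3P_s^3\big]+\tfrac12A_s(1+2\varepsilon\xi). \tag{8}
$$

**Summing the divergences.** For the first law in (8), we have $2\nu_3\le4Z/(1+4Z)$. Apply Lemma 3 with $\lambda=0$ from time $\tau$ on. The expected sum of the divergences from $A_s$ to this law before $\tau$ is at most $\log(1+4\delta^2)$.

For the second law, use $y^2/3\le y-\log(1+y)\le y^2$ for $|y|\le1/2$. This gives
$$
\mathrm{KL}\big(A_s\|A_s(1+2\varepsilon\xi)\big)\le4\delta^2\,\mathbb E_{A_s}\xi^2\le48\delta^2\,\mathrm{KL}\big(A_s\|A_s(1+\xi/2)\big).
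$$
The law $A_s(1+\xi/2)$ mixes $P_s^1$ into $A_s$ with weight $\nu_1^-/2$. With $Y=P^1(s)/A(s)$, Lemma 1 gives $\nu_1^-/2\le\min(1,Y)/2\le Y/(1+Y)$. By Lemma 3, the expected sum for the second law is at most $48\delta^2\log2$.

Let $R$ follow $A$ before $\tau$ and $D$ from then on. By the chain rule and convexity,
$$
\mathrm{KL}(R\|D)\le\tfrac12\log(1+4\delta^2)+24\delta^2\log2\le19\delta^2 .
$$
Under $R$, an optimal response requires $\tau<\infty$. Pinsker's inequality gives $q\le\delta+\sqrt{19/2}\,\delta\le5\delta$. ∎

## D Proof of Theorem 2

By (6), we may take $\alpha=0$. The constants below leave room for this approximation.

### D.1 Unbounded Worth

Write a law on three grades as $\mu=(1-x,\ x(1-y),\ xy)$ with $x,y\in(0,1)$. By (2),
$$
\sum_af_a\,d\mu_a=g_0(x)\,dx+h(x,y)\,dy,\qquad 
h=\frac{1-(1-xy)^k}y-\frac{(1-xy)^k-(1-x)^k}{1-y}.
$$
Differentiation gives
$$
\partial_xh=k\,\frac{(1-xy)^{k-1}-(1-x)^{k-1}}{1-y}>0.
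$$
By Green's theorem, the form has positive integral counterclockwise around the boundary of $[1/3,2/3]^2$.

Choose a partition $\mu^0,\dots,\mu^n=\mu^0$ of this loop so fine that every $2\mu^i-\mu^{i+1}$ is a probability vector and
$$
\Lambda:=\prod_{i<n}\big(1+f(\mu^i)\cdot(\mu^{i+1}-\mu^i)\big)>1.
$$
This is possible because $\log\Lambda$ converges to the integral.

At $\mu^i$, let "go" and "stop" each have probability $1/2$. The first moves to $\mu^{i+1}$. The second moves to $2\mu^i-\mu^{i+1}$, where the vector then stays. After $mn$ steps, a final token names the grade. By (1), the all-"go" prefix $s^*$ has $P(s^*)=2^{-mn}$ and $D(s^*)=\Lambda^mP(s^*)$.

Now promote the single response $(s^*,3)$ to grade 4. For given completions, this changes the selection only when the promoted response is among them. In that case the decoder follows it. Hence
$$
p=2^{-mn}\mu_3^0,\qquad q\ge\Lambda^m2^{-mn}\big(1-(1-\mu_3^0)^k\big)\ge\Lambda^mp.
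$$
Letting $m\to\infty$ proves statement (1) for any positive $c_k<\log\Lambda/(n\log2)$. ∎

### D.2 Exponential Reach

The loop above is rarely completed. We now build a three-grade process that keeps running with high probability. Grade 2 biases the decoder, and the mass of grade 3 regulates the strength of that bias.

**The three-grade instance.** Let $n=\lfloor\frac14\log_2k\rfloor$. The state is a pair $(w,x)$, initially $(0,\log2)$, with
$$
\mu_2=2^w/\sqrt k,\qquad\mu_3=x/k,\qquad\mu_1=1-\mu_2-\mu_3.
$$
Put $\zeta=n(x-\log2)-w/2$. Call the state *active* if $|w|<n$ and $|\zeta|<n/8$. Let $\sigma=1$ if $\zeta<0$, and $\sigma=-1$ otherwise.

The baseline emits independent tokens, $\uparrow$ with probability $1/3$ and $\downarrow$ with probability $2/3$. At an active state they act by
$$
\uparrow:\ (w,x)\mapsto(w+1,\ x+2\sigma/n),\qquad\downarrow:\ (w,x)\mapsto(w-1,\ x-\sigma/n).
$$
An inactive state never changes. Put $\lambda=1/300$ and $m=\lceil e^{\lambda n/16}\rceil$. After $m$ steps, a final token names the grade. Note that $m=k^{\Theta(1)}$, and $m+1\le k$ for large $k$.

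Active states satisfy $|x-\log2|<5/8$ and $k^{-3/4}\le\mu_2\le k^{-1/4}$. Since $\log2>5/8$, every reachable $\mu$ is a probability vector for large $k$. Both $\mu_2$ and $\mu_3$ are martingales under the baseline, so Appendix B.3 applies.

**Drift under the decoder.** At an active state, put $d=3D_s(\uparrow)-1$. By (1),
$$
d=(f_2-f_1)\mu_2+(f_3-f_1)\frac{2\sigma}{nk}.
$$
By (2), we have $f_2\mu_2=(1-x/k)^k-\mu_1^k$, $f_1=\mu_1^{k-1}=o(1)$ and $|f_3-f_1|\le k$. Thus $d=e^{-x}+o(1)$, uniformly over active states. In particular $d\ge1/4$ for large $k$. The expected increments are
$$
\mathbb E\,\Delta w=\frac{2d-1}3,\qquad\mathbb E\,\Delta\zeta=\sigma d-\frac{2d-1}6.
$$
They point inward in all four directions, for large $k$:

- If $\zeta>0$, then $\mathbb E\,\Delta\zeta=(1-8d)/6\le-1/6$.
- If $\zeta<0$, then $\mathbb E\,\Delta\zeta=(1+4d)/6\ge1/3$.
- If $w>n/2$, then $x>\log2+1/8$, so $\mathbb E\,\Delta w\le-1/30$.
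- If $w<-n/2$, then $x<\log2-1/8$, so $\mathbb E\,\Delta w\ge1/30$.

**The decoder stays active.** Let $Y$ be any of $\zeta$, $-\zeta$, $w-n/2$ and $-w-n/2$. It starts at or below $0$, and its increments are at most $3$ in absolute value. At an active state with $Y>0$,
$$
\mathbb E\,e^{\lambda\Delta Y}\le1-\lambda/30+9\lambda^2\le1.
$$
If $Y\le0$, the next value of $e^{\lambda Y}$ is at most $2$. At inactive states $Y$ does not change. Therefore $\mathbb E_D\,e^{\lambda Y_m}\le1+2m$.

Let $G$ be the set of length-$m$ prefixes whose state is active. Outside $G$, one of the four processes is at least $n/8$. Markov's inequality gives
$$
1-D(G)\le4(1+2m)e^{-\lambda n/8}=O(1/m). \tag{9}
$$

**The baseline does not stay active.** Let $S$ be the number of $\uparrow$ tokens minus the number of $\downarrow$ tokens. On $G$ we have $S=w>-n$. Since $\mathbb E_P\,2^{S/2}=(2\sqrt2/3)^m$, for large $k$ we get
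$$
P(G)\le2^{n/2}(2\sqrt2/3)^m\le e^{-m/20}. \tag{10}
$$
By (5), (9) and (10), $\mathrm{KL}(D\|P)\ge m/30$ for large $k$. This proves the three-grade claim. It also holds for $\alpha>0$, since (6) changes $D(G)$ by at most $1/k$.

**Adding the fourth grade.** Let $p=e^{-m/30}$ and define a new baseline. With probability $1-p$, it samples from $P$. With probability $p$, it draws $m$ tokens from $D$ and ends with a token naming grade 4. Four symbols suffice, because the grade names occur only in the last position.

By (3), the new decoder's next-token law during the first $m$ steps is $(1-b)D_s+bD_s=D_s$. At a prefix $s$ of length $m$, the conditional odds of grade 4 are
$$
\frac{pD(s)}{(1-p)P(s)}.
$$
If these odds are below $1$, then $D(s)<P(s)/p$. By (10), such prefixes in $G$ have total $D$-probability at most $P(G)/p\le e^{-m/60}$. At every other prefix in $G$, the last step selects grade 4 with probability at least $1-2^{-k}$.

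Together with (9), this gives $q\ge1-O(1/m)$. Statement (2) follows for a small enough $c_0$. ∎

## E Proof of Theorem 3

Let $\chi(s)=\chi^2(D_s\|P_s)$. By (1) and (2), $\chi(s)\le k$. By the chain rule and $\mathrm{KL}\le\chi^2$,
$$
\mathrm{KL}(D\|P)\le\mathbb E_D\sum_{t<T}\chi(s_t).
$$
Put $\Gamma=4Lk^2(8k)^L$ and $\eta=\frac14(8k)^{-4L^2}$.

**Claim.** *From any prefix, the decoder has probability at least $\eta$ of keeping the remaining sum $X=\sum_t\chi(s_t)$ at most $\Gamma$.*

To prove the claim, condition all laws on that prefix.

**Choosing a grade.** Let $j$ maximize $(8k)^a\mu_a$ over $a$ at the starting prefix. There we have
$$
\frac{\mu_a}{\mu_j}\le(8k)^{j-a},\qquad\sum_{a>j}\frac{\mu_a}{\mu_j}\le\frac1{7k},\qquad\mu_j\ge(8k)^{-L}.
$$
Let $\tau$ be the first time that $\sum_{a>j}\mu_a/\mu_j>1/k$. This sum is a nonnegative supermartingale under $P^j$, so $P^j(\tau<\infty)\le1/7$.

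By (1) and Cauchy–Schwarz, $\chi(s)\le Lk^2\,\mathbb E_{P_s}\|\mu(sz)-\mu(s)\|_2^2$. Under $P$, the vector $\mu$ is a martingale of norm at most $1$, so $\mathbb E_PX\le Lk^2$. Since $P^j\le(8k)^LP$, Markov's inequality gives $P^j(X>\Gamma)\le1/4$. The event $E=\{\tau=\infty,\ X\le\Gamma\}$ therefore has $P^j(E)\ge1/2$.

**The cost of following that grade.** Before $\tau$, (2) gives $f_j\ge(1-1/k)^{k-1}>1/3$. For each $a\ne j$ with $\mu_a(s)>0$, define
$$
Z_a=3Lk\,\frac{\mu_a}{\mu_j},\qquad M_s^a=\frac{P_s^j+Z_aP_s^a}{1+Z_a},\qquad\omega_a=\nu_a\frac{1+Z_a}{Z_a}=\nu_a+\frac{f_a\mu_j}{3Lk}.
$$
Then $\sum_a\omega_a\le1-\mu_jf_j+\mu_j/3\le1$. By (1),
$$
D_s=\sum_a\omega_aM_s^a+\Big(1-\sum_a\omega_a\Big)P_s^j.
$$
Convexity gives $\mathrm{KL}(P_s^j\|D_s)\le\sum_a\mathrm{KL}(P_s^j\|M_s^a)$.

Let $R$ follow $P^j$ before $\tau$ and $D$ from then on. Each $Z_a(s)$ is its starting value times $P^a(s)/P^j(s)$. Applying Lemma 3 to each $a$ yields
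$$
\mathrm{KL}(R\|D)\le L\log\big(1+3Lk(8k)^{L-1}\big)\le2L^2\log(8k).
$$
Since $R(E)=P^j(E)\ge1/2$, inequality (5) gives $D(E)\ge\eta$. This proves the claim.

**Restarting.** Divide the run into blocks, closing a block as soon as its sum of $\chi$ exceeds $\Gamma$. Each block contributes at most $\Gamma+k$. By the claim, each block is the last with conditional probability at least $\eta$. Hence
$$
\mathrm{KL}(D\|P)\le\frac{\Gamma+k}\eta\le20Lk^2(8k)^{4L^2+L}\le(8k)^{6L^2}.
$$

Finally, if $q\ge1/2$, then (5) gives $\log(1/p)\le2(8k)^{6L^2}+2\log2$. For $L\ge4$, Theorem 2(2) gives $\mathsf R_L\ge\mathsf R_4\ge\exp(k^{c_0})$ for all large $k$. ∎
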